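\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Closed--loop Reference Model that Globally Stabilizes the MIT Rule for Minimum Phase Plants of Arbitrary Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MIT rule is the standard example of an adaptive law that can be unstable. We show that it becomes globally stable, for every adaptation gain, when the Luenberger gain of a closed--loop reference model is generated by a scheduled Riccati equation. The plant is linear, minimum phase and measured without noise. Its relative degree is arbitrary but known, as are a bound on its order and the sign of its high frequency gain. No positive real condition, augmented error, projection or excitation is used. With a time--varying weight on the error, the same rule gives $\mathcal L_2$ and $\mathcal L_\infty$ tracking bounds that do not depend on the regressor. Certainty equivalence control is then globally stable under output nonlinearities of any growth, provided they enter no earlier than the control. The results extend to square plants of uniform relative degree whose high frequency gain has its spectrum in the open right half plane. The bandwidth required of the reference model is sharp up to a constant factor.
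\end{abstract}

\section{Introduction}

A {\em Closed--loop Reference Model} (CRM) receives the model following error through a Luenberger gain, whereas the classical {\em Open--loop Reference Model} (ORM) does not. When the state is measured, CRMs come with explicit transient bounds \cite{access}. Gibson, Annaswamy and Lavretsky \cite{source} brought them to output feedback. They observed that the reference model then need not be {\em Strictly Positive Real} (SPR), because the Luenberger gain can make the error dynamics both SPR and fast. For general relative degree, however, their design retains the augmented error and its normalizing term. The tracking bound derived for that design contains the supremum of the regressor, which is not estimated. It also measures the distance to the CRM output, which itself moves toward the plant.

These difficulties have a long history. The first model reference law, the MIT rule \cite{whitaker}, follows the gradient of the squared error and makes sense for any relative degree. Parks \cite{parks} showed that it can be unstable and replaced it by a Lyapunov design, which needs an SPR error model. The classical stability results for the MIT rule are local and rest on averaging \cite{mareels}. Two main routes lead past the SPR condition.

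The first route keeps the certainty equivalence control $u=\theta^T\omega$ and uses an augmented, normalized error \cite{annbook}. The normalization cannot simply be dropped \cite{boa}, and it leads to growth restrictions on plant nonlinearities \cite{kkk}. The second route changes the control law, by high order tuners \cite{morse}, backstepping and related designs \cite{kkm,kkk}, switched high gain \cite{miller}, or high gain observers with saturation \cite{khalil}. Small transients and fast growing nonlinearities can be handled in this way. For example, the recent tuner design \cite{rodrigues} has a residual error of order $\gamma^{-1/2}$ in the adaptation gain $\gamma$, although its control effort grows with $\gamma$ once the relative degree exceeds one.

This paper shows that the reference model alone can do the work. We keep $u=\theta^T\omega$ and the MIT rule, and we let the Luenberger gain be that of a Kalman--Bucy filter whose bandwidth is scheduled on the regressor. For minimum phase plants with known relative degree, order bound and sign of the high frequency gain, and with exact measurements, we prove the following.
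\begin{enumerate}
\item The original rule $\dot\theta=-\gamma e_y\zeta$, with any constant $\gamma>0$, is globally stable for linear plants, and the plant output converges to the output of the ORM.
\item With a time--varying weight on the squared error, the rule gives
\begin{equation}\label{intro}
\norm{y-y^*}_{\mathcal L_\infty}^2+\norm{y-y^*}_{\mathcal L_2}^2\le \frac{C}{\gamma}\left(1+\abs{\Phi(0)}^2+\abs{e(0)}^2\right).
\end{equation}
Here $y^*$ is the ORM response started from the plant's own output and output derivatives, and $\Phi(0)$, $e(0)$ are the initial parameter and state errors. The constant $C$ depends only on the reference model and the high frequency gain. Since it does not depend on the regressor, global stability holds for known output nonlinearities of any growth, with unknown coefficients, that enter no earlier than the control.
\item In both designs, for a bounded command, the transient $y-y^*$ tends to zero as $\gamma\to\infty$ while the input, the plant state and the parameters stay bounded uniformly in $\gamma$.
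\item No constant Luenberger gain makes the rule stable for all bounded regressors, and the bandwidth that we require is necessary up to a constant factor.
\end{enumerate}
The first three statements also hold for square multivariable plants of uniform relative degree if the eigenvalues of the high frequency gain have positive real parts. The usual symmetry condition is not needed. That condition was relaxed earlier, by a controller that is not of certainty equivalence type, in \cite{oha}. To our knowledge, neither the first statement nor a bound like \eqref{intro} for a certainty equivalence gradient scheme was known for general relative degree.

The main technical step is to show that a Kalman--Bucy filter forgets its past at the scheduled rate however abruptly the schedule varies. Several ingredients are borrowed. Constant Riccati gains were used in CRMs for relative degree one in \cite{lav,gqal}. Filters with bandwidth proportional to the squared regressor appear in the state feedback identifiers of \cite{kkk}. The swapping identity is classical \cite{annbook}, and small gain arguments for filtered gradient algorithms appear in \cite{rupp}. The forgetting estimate combines the minimum energy view of filtering \cite{mortensen}, the hole filling device of \cite{widman}, and a standard sublevel set estimate \cite{ccw}.

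Section II fixes notation and Section III states the problem. Section IV shows that constant gains fail. Section V introduces the scheduled CRM, and Section VI analyzes it for an arbitrary regressor. Section VII closes the loop around the plant. Section VIII treats bounded disturbances and varying parameters, and Section IX concludes.

\section{Notation}
We write $\abs{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\norm{K}$ for the induced norm of a constant matrix. The $\mathcal L_2$ norm of a signal $w$ on an interval $I$ is $\norm{w}_I$. The symbol $s$ denotes the differential operator or the Laplace variable, and $F'(s)$ is the derivative of $F(s)$. Inequalities between symmetric matrices are in the sense of quadratic forms. The value of a constant $C$ may change from line to line.

\section{The Control Problem}
The plant is
\begin{equation}\label{plant}
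\dot x_p=A_px_p+B_pu+E_pf(t,y),\qquad y=C_px_p,
\end{equation}
with $u,y\in\R^p$. The four matrices and the initial state are unknown, and only $y$ is measured. The plant of \cite{source} is the case $p=1$, $f=0$.

\begin{assm}\label{a1}
An integer $n\ge\dim x_p$ is known. An integer $m\ge1$ is known such that $C_pA_p^i[B_p\ \,E_p]=0$ for $0\le i\le m-2$.
\end{assm}
\begin{assm}\label{a2}
The eigenvalues of $K_p\triangleq C_pA_p^{m-1}B_p$ have positive real parts.
\end{assm}
\begin{assm}\label{a3}
The invariant zeros of $(A_p,B_p,C_p)$ have negative real parts.
\end{assm}
\begin{assm}\label{a4}
The function $f$ is known, piecewise continuous in $t$, and locally Lipschitz in $y$ uniformly in $t$. It is bounded on $[0,\infty)\times Y$ for each bounded $Y\subset\R^p$.
\end{assm}

Thus $m$ is the relative degree. Assumption \ref{a2} may be met after multiplying $u$ by a known matrix. For $p=1$, where we write $k_p$ for $K_p$, it amounts to knowing the sign of $k_p$.

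Let $P_m(s)=s^m+a_1s^{m-1}+\dots+a_m$ be Hurwitz. The ORM is $P_m(s)y_m^o=r$, with $r$ piecewise continuous. Any other stable model of relative degree at least $m$ reduces to this one by prefiltering $r$. Let $(A_m,b,c)$ be the companion realization of $1/P_m$ whose state consists of the output and its first $m-1$ derivatives. Let $x\in\R^{m\times p}$ have rows $y^T,\dot y^T,\dots,y^{(m-1)T}$.

The controller has the classical structure
\begin{equation}\label{control}
\dot X=\Lambda X+b_\lambda[u^T\ \,y^T\ \,f^T],\qquad
\omega\triangleq\mathrm{col}\left(r,\,y,\,f,\,\mathrm{vec}\,X,\,e^{\Lambda t}b_\lambda\right),\qquad u=\Theta^T\omega,
\end{equation}
where $(\Lambda,b_\lambda)$ is controllable of order $n-1$ and $\Lambda$ is Hurwitz. The last block of $\omega$ accounts for the unknown initial state. With $\Phi\triangleq\Theta-\Theta^*$ for a constant $\Theta^*$, the object of study is the {\em error model}
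\begin{equation}\label{model}
\dot x=A_mx+b(r+v)^T,\qquad y=x^Tc,\qquad v\triangleq K_p\Phi^T\omega+d,
\end{equation}
where $d$ is a disturbance. For $p=1$ we write $\theta,\phi$ in place of $\Theta,\Phi$.

\begin{lem}\label{lem:par}
Under Assumptions \ref{a1}--\ref{a4}, the system \eqref{plant}, \eqref{control} satisfies \eqref{model} with $d=0$, and
\begin{equation}\label{hidden}
\sup_{[0,t]}\left(\abs{x_p}+\abs{\omega}\right)\le c_1\Big(1+\sup_{[0,t]}\left(\abs{x}+\abs{f}+\abs{r}\right)\Big).
\end{equation}
The constants $\Theta^*$ and $c_1$ may depend on $x_p(0)$ and $X(0)$, but not on $t$, $r$ or $\Theta(\cdot)$.
\end{lem}
\begin{IEEEproof}
In the standard normal form the state $x_p$ is replaced by $(x,x_z)$, and
\begin{equation}\label{normal}
y^{(m)}=K_pu+\mathcal A_1(x,x_z,f),\qquad \dot x_z=A_zx_z+\mathcal A_2(x,f).
\end{equation}
The maps $\mathcal A_i$ are linear, and $A_z$ is Hurwitz by Assumption \ref{a3}. Let $Z(s)$ be a monic Hurwitz multiple of $\det(sI-A_z)$ of degree $n-m$. Regard $u$ and $f$ for the moment as free smooth inputs. Applying $Z(s)$ to the first equation gives $Dy=ZK_pu+Nf$, where $D$ is a monic matrix polynomial of degree $n$ and $\deg N\le n-m$.

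Put $\lambda(s)=\det(sI-\Lambda)$ and divide: $\lambda P_mI=QD+R$, with $Q$ monic of degree $m-1$ and $\deg R\le n-1$. Then
\[
\lambda\,(P_my-K_pu)=(QZ-\lambda I)K_pu+QNf+Ry .
\]
The three coefficients on the right have degrees at most $n-2$, $n-1$ and $n-1$. Hence there is a linear map $\mathcal A_3$ such that $d_0\triangleq P_my-K_pu-\mathcal A_3(y,f,X)$ obeys $\lambda(s)d_0=0$. By \eqref{normal}, $d_0$ is an output of the linear system with state $(x_p,X)$, and its transfer function from $(u,f)$ is zero. For all inputs, therefore, $d_0$ equals its free response, which is a fixed linear combination of the entries of $e^{\Lambda t}b_\lambda$. As $K_p$ is invertible, $P_my=r+K_p(u-\Theta^{*T}\omega)$ for some $\Theta^*$. This is \eqref{model}.

For \eqref{hidden}, the second equation in \eqref{normal} bounds $x_z$. The blocks of $X$ driven by $y$ and $f$ are bounded directly. If $X_u$ is the block driven by $u$, then $X_u-b_\lambda(K_p^{-1}y^{(m-1)})^T$ obeys a stable equation driven by $x$, $x_z$ and $f$ only.
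\end{IEEEproof}

Performance is measured against the ideal response
\begin{equation}\label{ideal}
\dot x^*=A_mx^*+br^T,\quad x^*(0)=x(0),\qquad y^*=x^{*T}c,\qquad \tilde x\triangleq x-x^*,\quad \tilde y\triangleq y-y^*.
\end{equation}
The controller does not use $x^*$. The difference $y^*-y_m^o$ is a free response of the ORM and decays exponentially.

\section{Constant Luenberger Gain}
The CRM and its sensitivity filter are
\begin{align}
\dot x_m&=A_mx_m+br^T+\ell e_y^T, & y_m&=x_m^Tc, & e_y&\triangleq y-y_m,\label{crm}\\
\dot\Xi&=A_\ell\Xi+b\omega^T,\quad \Xi(0)=0, & \zeta&=\Xi^Tc, & A_\ell&\triangleq A_m-\ell c^T.\label{sens}
\end{align}
The state error $e\triangleq x-x_m$ satisfies
\begin{equation}\label{err}
\dot e=A_\ell e+bv^T,\qquad e_y=e^Tc .
\end{equation}
Let $p=1$. If $\theta$ is frozen and $\omega$ is regarded as given, the gradient of $e_y$ with respect to $\theta$ is $k_p\zeta$. The MIT rule is accordingly $\dot\theta=-\gamma e_y\zeta$.

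For constant $\ell$ it belongs to the class of laws
\begin{equation}\label{lti}
\dot\theta=-\gamma\,\big(G_1(s)[y-y_m^o]\big)\big(G_2(s)[\omega]\big),
\end{equation}
where $G_1$ and $G_2$ are nonzero, proper and stable.

\begin{thm}\label{thm:no}
Consider \eqref{model} and \eqref{lti} with $p=1$, $d=0$ and $\gamma,k_p>0$, and put $F=G_1/P_m$. In each of the following cases there is a regressor with $\abs{\omega}\equiv R$ for which $\theta$ is unbounded from some initial conditions:
\begin{enumerate}
\item[(a)] $G_2=F$ and $-\gamma k_pR^2F(0)F'(0)>1$;
\item[(b)] $m\ge2$ and $R$ is sufficiently large.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
We use the time invariant equivalent of adaptation with a sinusoidal regressor \cite{bodson}. Identify $\R^2$ with $\mathbb C$, and take $\omega=Re^{j\Omega t}$ with $\Omega>0$. Put $\psi=\phi e^{-j\Omega t}$ and $\varepsilon=G_1(s)[y-y_m^o]$. Then
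\[
\varepsilon=k_pR\,F(s)[\mathrm{Re}\,\psi],\qquad \dot\psi=-j\Omega\psi-\gamma R\,\big(G_2(j\Omega)+o(1)\big)\varepsilon\quad(t\to\infty).
\]
This is a linear system with convergent coefficients. The zeros of
\[
\Delta(s)=1+\gamma k_pR^2F(s)\,\frac{s\,\mathrm{Re}\,G_2(j\Omega)+\Omega\,\mathrm{Im}\,G_2(j\Omega)}{s^2+\Omega^2}
\]
are eigenvalues of the limit system.

In case (a), $\Delta(0)\to1+\gamma k_pR^2F(0)F'(0)<0$ as $\Omega\to0$, while $\Delta(+\infty)=1$. For small $\Omega$ there is thus a positive real zero. In case (b), choose $\Omega$ with $G_2(j\Omega)\neq0$. Then $\Delta-1$ has relative degree at least three, so a branch of the root locus lies in the open right half plane for large $R$.

A linear system whose matrix converges to one with an eigenvalue in the open right half plane has unbounded solutions \cite[Ch.~IV]{coppel}. Since all the filters are stable, $\theta$ is unbounded along such a solution.
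\end{IEEEproof}

If $P_\ell=\det(sI-A_\ell)$ is Hurwitz, the MIT rule has $G_1=P_m/P_\ell$ and $G_2=F=1/P_\ell$. Then $-F(0)F'(0)=P_\ell'(0)/P_\ell(0)^3>0$. So for every constant stabilizing gain, including the ORM gain $\ell=0$, and for every $\gamma>0$, some bounded regressor destabilizes the rule. Case (b) shows that for $m\ge2$ no other choice of fixed filters in \eqref{lti} helps.

\section{CRM with a Scheduled Riccati Gain}
\subsection{The adaptive system}
Fix $\sigma_0\ge1$ with $\sum_ia_i\sigma_0^{-i}\le1/2$. Given a bandwidth $\sigma(t)\ge\sigma_0$, the gain in \eqref{crm} and \eqref{sens} is now
\begin{equation}\label{ric}
\ell=\rho\Sigma c,\qquad \rho\triangleq\sigma^{2m},\qquad
\dot\Sigma=A_m\Sigma+\Sigma A_m^T+bb^T-\rho\Sigma cc^T\Sigma,\quad\Sigma(0)>0 .
\end{equation}
For locally bounded $\sigma$ the matrix $\Sigma$ stays positive definite. It is bounded, being dominated by the solution for $\rho=0$. The update laws are
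\begin{equation}\label{law}
\dot\Theta=-g\rho\,\zeta e_y^T,\qquad \dot\kappa=g\rho\,\abs{e_y}^2,\quad\kappa(0)\ge1 .
\end{equation}
The scalar $\kappa$ removes the need for a bound on $K_p$. The schedule $(g,\sigma)$ must satisfy
\begin{equation}\label{sched}
g\text{ is positive and nonincreasing},\qquad \sigma\text{ is locally bounded},\qquad \sigma\ge\max\{\sigma_0,\ g\kappa\abs{\omega}^2\}.
\end{equation}
Two choices are of interest, each with a constant $\gamma>0$.

{\it Design A} (the original MIT rule, $g=\gamma/\rho$):
\begin{equation}\label{A}
\dot\Theta=-\gamma\zeta e_y^T,\qquad
\sigma(t)=\max\Big\{\sigma_0,\ \sup_{[0,t]}\big(\gamma\kappa\abs{\omega}^2\big)^{1/(2m+1)}\Big\}.
\end{equation}

{\it Design B} (the MIT rule for the cost $\rho\abs{e_y}^2/2$, $g=\gamma$):
\begin{equation}\label{Bd}
\dot\Theta=-\gamma\rho\,\zeta e_y^T,\qquad \sigma=\sigma_0+\gamma\kappa\abs{\omega}^2 .
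\end{equation}

\begin{rem}
For slow signals $e_y$ and $\zeta$ each scale as $\rho^{-1/2}$, so $g$ is the effective adaptation gain. In Design A it decreases with the size of the regressor, although more slowly than under classical normalization. In Design B it does not decrease at all.
\end{rem}

\subsection{Forgetting}
Put $M=\Sigma^{-1}$. For a vector or matrix $\xi$ with $m$ rows, define a weighted norm and a weighted output by
\[
\abs{\xi}_t^2\triangleq g(t)\tr\big(\xi^TM(t)\xi\big),\qquad \bar\xi\triangleq\sqrt{g\rho}\;\xi^Tc .
\]
When $\xi$ is a signal, $\abs{\xi}_t$ means $\abs{\xi(t)}_t$. From $\dot M=-MA_m-A_m^TM-Mbb^TM+\rho cc^T$ we obtain, for vector $\xi$ and scalar $q$,
\begin{align}
\dot\xi=A_m\xi+bq\quad&\Longrightarrow\quad \tfrac{d}{dt}\,\xi^TM\xi=q^2+\rho(c^T\xi)^2-(q-b^TM\xi)^2,\label{id1}\\
\dot\xi=A_\ell\xi+bq\quad&\Longrightarrow\quad \tfrac{d}{dt}\,\xi^TM\xi=q^2-\rho(c^T\xi)^2-(q-b^TM\xi)^2.\label{id2}
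\end{align}
Apply \eqref{id2} to each column and use that $g$ is nonincreasing. Every solution of $\dot\xi=A_\ell\xi+bq^T$ then satisfies
\begin{equation}\label{diss}
\abs{\xi}_t^2+\norm{\bar\xi}_{[t',t]}^2\le\abs{\xi}_{t'}^2+\norm{\sqrt g\,q}_{[t',t]}^2,\qquad t'\le t .
\end{equation}

The next lemma assumes no continuity or monotonicity of $\sigma$.

\begin{lem}\label{lem:forget}
There are $\beta\in(0,1)$ and $C_0>0$, depending only on $m$, with the following property. If $\sigma\ge\sigma_0$ is measurable and locally bounded and $\int_{t'}^t\sigma=1$, then $\Sigma(t)\le C_0I$, and every solution of $\dot\xi=A_\ell\xi$ satisfies $\abs{\xi}_t\le\beta\abs{\xi}_{t'}$.
\end{lem}
\begin{IEEEproof}
For a scalar function $w$ let $\E(w)=\int_{t'}^t\big[(P_m(s)w)^2+\rho w^2\big]$. Let $\eta$ solve $\dot\eta=(A_m+bb^TM)\eta$, with $\eta(t)$ arbitrary. Put $w=c^T\eta$ and $U=\eta^TM\eta$. Then $\eta=(w,\dots,w^{(m-1)})^T$ and $P_m(s)w=b^TM\eta$, so \eqref{id1} gives
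\begin{equation}\label{hole}
U(t)=U(t')+\E(w).
\end{equation}
Lemma \ref{lem:poin} in the Appendix yields $\abs{\eta(t)}^2\le C_0\E(w)\le C_0U(t)$. Hence $\Sigma(t)\le C_0I$.

The same lemma provides a cutoff $\chi$, equal to $0$ near $t'$ and to $1$ near $t$, with $\E(\chi w)\le C_1\E(w)$. The state associated with $\chi w$ is $0$ at $t'$ and $\eta(t)$ at $t$. Applying \eqref{id1} to that state gives $U(t)\le\E(\chi w)\le C_1\E(w)$. By \eqref{hole},
\[
U(t')\le\beta^2U(t),\qquad \beta^2\triangleq1-1/C_1 .
\]
Now let $\xi$ be a vector solution of $\dot\xi=A_\ell\xi$. Differentiation shows that $\eta^TM\xi$ is constant. Choose $\eta(t)=\xi(t)$. The Cauchy--Schwarz inequality at time $t'$ gives
\[
U(t)^2\le U(t')\,(\xi^TM\xi)(t')\le\beta^2U(t)\,(\xi^TM\xi)(t').
\]
Since $U(t)=(\xi^TM\xi)(t)$ and $g(t)\le g(t')$, the claim follows. Matrices are treated column by column.
\end{IEEEproof}

Divide time into {\em windows} $I_k=[t_k,t_{k+1}]$, where $t_0=0$ and $\int_{I_k}\sigma=1$. Each has length at most one. On a finite horizon the last window is cut at the terminal time. Define
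\[
N_k(\xi)\triangleq\max\Big\{\sup_{t\in I_k}\abs{\xi}_t,\ \norm{\bar\xi}_{I_k}\Big\},\qquad L\triangleq1+\frac1{1-\beta}.
\]

\begin{lem}\label{lem:forced}
Let $\dot\xi=A_\ell\xi+bq^T+Y$ with $\xi(0)=0$, and put $Q_k=\norm{\sqrt g\,q}_{I_k}+\int_{I_k}\abs{Y}_t\,dt$. Then
\begin{equation}\label{conv}
N_k(\xi)\le Q_k+\sum_{i<k}\beta^{k-1-i}Q_i .
\end{equation}
In particular, $\sup_kN_k\le L\sup_kQ_k$ and $\sum_kN_k^2\le L^2\sum_kQ_k^2$.
\end{lem}
\begin{IEEEproof}
On $I_k$, split $\xi$ into the free response from $\xi(t_k)$ and the zero state responses to $q$ and to $Y$. By \eqref{diss}, the first two contribute at most $\abs{\xi}_{t_k}$ and $\norm{\sqrt gq}_{I_k}$ to $N_k$. The third is an integral over $t$ of free responses started from $Y(t)$. By \eqref{diss} and Minkowski's inequality it contributes at most $\int_{I_k}\abs{Y}_t\,dt$. Thus $N_k\le\abs{\xi}_{t_k}+Q_k$. The same splitting and Lemma \ref{lem:forget} give $\abs{\xi}_{t_{k+1}}\le\beta\abs{\xi}_{t_k}+Q_k$, and \eqref{conv} follows. The convolution kernel in \eqref{conv} has sum $L$.
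\end{IEEEproof}

\section{Arbitrary Regressor}
In this section $\omega$ is any measurable, locally bounded signal on $[0,T)$, with $T\le\infty$. It may be generated by feedback. We consider any solution of \eqref{model}, \eqref{crm}, \eqref{sens} and \eqref{ric}--\eqref{sched} on $[0,T)$. We set
\[
\B_0^2\triangleq\abs{\Phi(0)}^2+\abs{e}_0^2+\norm{\sqrt g\,d}_{[0,T)}^2,\qquad \B^2\triangleq1+\B_0^2,
\]
and suppose that $\B$ is finite. Here and in Section VIII, constants $C$ depend only on $P_m$ and $K_p$. By Assumption \ref{a2} there is $H=H^T>0$ with $HK_p+K_p^TH=2I$. Put $h=\norm{HK_p}$.

\subsection{Stability}
\begin{thm}\label{thm:stab}
Under Assumption \ref{a2}, for every regressor and all $t<T$,
\begin{equation}\label{main}
\abs{\Phi(t)}^2+\abs{e}_t^2+\int_0^tg\rho\,\abs{e_y}^2\le C\B^2,\qquad \abs{\Xi}_t\le L .
\end{equation}
If $\kappa(0)\ge\max\{1,2L^3h\norm{K_p}\}$, then \eqref{main} holds with $\B_0$ in place of $\B$, and it does so also when $\kappa$ is held constant.
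\end{thm}
\begin{IEEEproof}
There are four steps. We bound the sensitivity filter on each window, and then the term that an augmented error would have cancelled. A Lyapunov function next gives the result for large $\kappa$. The last step covers the period before $\kappa$ is large.

Fix a terminal time $t<T$ and put $\Psi=\Phi K_p^T$. Since $\bar e=\sqrt{g\rho}\,e_y$ and $\bar\Xi=\sqrt{g\rho}\,\zeta$,
\begin{equation}\label{psi}
v=\Psi^T\omega+d,\qquad \dot\Psi=-\bar\Xi\,(K_p\bar e)^T,\qquad \dot\kappa=\abs{\bar e}^2 .
\end{equation}

\subsubsection*{Step 1}
By \eqref{sched}, and because $\kappa$ is nondecreasing,
\begin{equation}\label{wk}
\norm{\sqrt g\,\omega}_{I_k}^2\le\int_{I_k}\frac\sigma\kappa\le\frac1{\kappa(t_k)}\le1 .
\end{equation}
Let $S_k=N_k(\Xi)$. Lemma \ref{lem:forced} gives $S_k\le L\kappa(0)^{-1/2}\le L$, which proves the bound on $\Xi$.

\subsubsection*{Step 2}
Put $z=e-\Xi\Psi$. From \eqref{sens} and \eqref{err},
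\begin{equation}\label{z}
\dot z=A_\ell z+bd^T-\Xi\dot\Psi,\qquad z(0)=e(0),\qquad \bar z=\bar e-\Psi^T\bar\Xi .
\end{equation}
By \eqref{psi} and the Cauchy--Schwarz inequality,
\[
\int_{I_k}\abs{\Xi\dot\Psi}_\tau\,d\tau\le\norm{K_p}\,S_k\,\norm{\bar\Xi}_{I_k}\norm{\bar e}_{I_k}\le\norm{K_p}\,S_k^2\,\norm{\bar e}_{I_k}.
\]
Use \eqref{diss} for the response to $z(0)$ and $d$, and Lemma \ref{lem:forced} for the rest. This gives
\begin{equation}\label{swap}
\max\big\{\abs{z}_t,\ \norm{\bar z}_{[0,t]}\big\}\le\B_0+L\norm{K_p}\Big(\sum_kS_k^4\,\norm{\bar e}_{I_k}^2\Big)^{1/2}.
\end{equation}

\subsubsection*{Step 3}
Let $V=\frac12\tr(\Psi H\Psi^T)$. Then $\dot V=-(\bar e-\bar z)^THK_p\bar e=-\abs{\bar e}^2+\bar z^THK_p\bar e$, so
\begin{equation}\label{lyap}
V(t)+\norm{\bar e}_{[0,t]}^2\le V(0)+h\,\norm{\bar z}_{[0,t]}\,\norm{\bar e}_{[0,t]} .
\end{equation}
Put $J(t)=\B_0^2+\norm{\bar e}_{[0,t]}^2$. Insert $S_k\le L$ in \eqref{swap}, and use \eqref{lyap} and $\abs{e}_t\le\abs{z}_t+L\abs{\Psi}$. For every $t<T$ we get
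\begin{equation}\label{crude}
\abs{\Psi(t)}^2+\abs{e}_t^2\le CJ(t).
\end{equation}
As $K_p$ is invertible, it remains only to bound $J$.

Let $\delta=1/(2Lh\norm{K_p})$. If $\kappa(0)\ge L^2/\delta$, then $S_k^2\le\delta$ for every $k$, and \eqref{swap} and \eqref{lyap} give
\begin{equation}\label{good}
V(t)+\tfrac12\norm{\bar e}_{[0,t]}^2\le V(0)+h\B_0\norm{\bar e}_{[0,t]} .
\end{equation}
Hence $J(t)\le C\B_0^2$. The equation for $\dot\kappa$ has not been used, so this proves the last sentence of the theorem.

\subsubsection*{Step 4}
We first limit the growth of $J$ within one window. Put $W(\tau)=\abs{e}_\tau^2+\abs{\Psi(\tau)}^2+J(\tau)/2$. From \eqref{psi},
\[
\tfrac{d}{dt}\abs{\Psi}^2\le\tfrac12\abs{\bar e}^2+2\norm{K_p}^2\abs{\bar\Xi}^2\abs{\Psi}^2,\qquad
\abs{v}^2\le2\abs{\omega}^2\abs{\Psi}^2+2\abs{d}^2 .
\]
Adding \eqref{diss} for $e$ gives, for $\tau'\le\tau$,
\[
W(\tau)\le W(\tau')+2\B_0^2+2\int_{\tau'}^\tau\big(g\abs{\omega}^2+\norm{K_p}^2\abs{\bar\Xi}^2\big)W .
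\]
By Step 1, the bracket has integral at most $1+\norm{K_p}^2L^2$ over a window. Gronwall's inequality and \eqref{crude} yield a constant $C_2\ge1$, depending only on $m$ and $K_p$, such that
\begin{equation}\label{grow}
J(\tau)\le C_2J(\tau')\qquad\text{whenever $\tau'\le\tau$ lie in the same window.}
\end{equation}

Let $\kappa_*=4L^2/\delta$. If $\kappa(t)\le\kappa_*$, then $J(t)\le\B_0^2+\kappa_*$ by \eqref{psi}, and we are done. Otherwise let $t_*\in I_j$ be the first time at which $\kappa\ge\kappa_*$. Then $J(t_*)\le\B_0^2+\kappa_*$. By \eqref{conv} and \eqref{wk}, for $k>j$,
\[
S_k\le L\kappa_*^{-1/2}+\sum_{i\le j}\beta^{k-1-i}\le\tfrac12\sqrt\delta+L\beta^{k-1-j}.
\]
So $S_k^2\le\delta$ for $k\ge j+k_0$, where $k_0$ depends only on $m$ and $K_p$. By \eqref{grow}, the earlier windows satisfy
\[
\sum_{k<j+k_0}\norm{\bar e}_{I_k}^2\le C_2^{k_0}J(t_*)\le C\B^2 .
\]
Splitting the sum in \eqref{swap} at $j+k_0$ now gives $\norm{\bar z}_{[0,t]}\le C\B+\norm{\bar e}_{[0,t]}/(2h)$. Substitution in \eqref{lyap} shows that $J(t)\le C\B^2$.
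\end{IEEEproof}

\subsection{Performance}
A fast reference model can make $e_y$ small merely by following the plant. The next theorem bounds the distance to the ideal response \eqref{ideal}, which the Luenberger gain does not affect.

\begin{thm}\label{thm:perf}
Under Assumption \ref{a2}, for every regressor and all $t<T$,
\begin{equation}\label{perf}
\sup_{[0,t]}\abs{\tilde x}^2+\norm{\tilde y}_{[0,t]}^2\le\frac{C\B^2}{g(t)} .
\end{equation}
If $T=\infty$ and $\inf g>0$, then $\tilde y\to0$ and $e_y\to0$, even if $\omega$ is unbounded.
\end{thm}
\begin{IEEEproof}
Fix $t$ and put $\mathcal D=\B/\sqrt{g(t)}$. Since $g\ge g(t)$ on $[0,t]$, \eqref{main} and \eqref{wk} give, on that interval,
\begin{equation}\label{three}
\norm{v}_{I_k}\le C\mathcal D,\qquad \tr(e^TMe)\le C\mathcal D^2,\qquad \norm{\sqrt\rho\,e_y}_{[0,t]}\le C\mathcal D .
\end{equation}
We have $\dot{\tilde x}=A_m\tilde x+bv^T$ and $\tilde x(0)=0$. Hence $\abs{\tilde x}\le C\mathcal D$ on $I_0$, which has length at most one.

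From time $t_1$ on, Lemma \ref{lem:forget} gives $\Sigma\le C_0I$, so that $\abs{e}\le C\mathcal D$. The displacement of the reference model, $\hat x\triangleq x_m-x^*=\tilde x-e$, therefore satisfies
\[
\dot{\hat x}=A_m\hat x+\rho\Sigma c\,e_y^T,\qquad \abs{\hat x(t_1)}\le C\mathcal D .
\]
Since $A_m$ is Hurwitz, there are $\mu>0$ and $\Pi\ge2C_0I$ with $A_m\Pi+\Pi A_m^T+\mu\Pi+bb^T\le0$. Put $S=\Pi-\Sigma$. From $t_1$ on we have $C_0I\le S\le\Pi$ and, by \eqref{ric},
\[
\dot S\ge A_mS+SA_m^T+\mu S+\rho\Sigma cc^T\Sigma .
\]
Let $U=\tr(\hat x^TS^{-1}\hat x)$ and $q=\hat x^TS^{-1}\Sigma c$. It follows that
\begin{equation}\label{inv}
\dot U\le-\mu U-\rho\abs{q}^2+2\rho\,q^Te_y\le-\mu U+\rho\abs{e_y}^2 .
\end{equation}
So the $\mathcal L_\infty$ and $\mathcal L_2$ norms of $\hat x$ on $[t_1,t]$ are at most $C\mathcal D$. Now \eqref{perf} follows from $\tilde x=\hat x+e$, $\tilde y=\hat x^Tc+e_y$ and $\rho\ge1$.

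Suppose that $T=\infty$ and $\inf g>0$. Then $\sqrt\rho\,e_y$ and $\tilde y$ are in $\mathcal L_2$, and $\hat x\to0$ by \eqref{inv}. Also $t_k\to\infty$. Since $\int_{I_k}\rho\ge\int_{I_k}\sigma=1$,
\[
\min_{I_k}\abs{e_y}\le\norm{\sqrt\rho\,e_y}_{I_k}\to0,
\]
and therefore $\min_{I_k}\abs{\tilde y}\to0$. By \eqref{perf} and \eqref{three}, the norms $\norm{\dot{\tilde y}}_{I_k}$ are bounded. Thus
\[
\max_{I_k}\abs{\tilde y}^2\le\min_{I_k}\abs{\tilde y}^2+2\norm{\tilde y}_{I_k}\norm{\dot{\tilde y}}_{I_k}\to0 .
\]
Finally, $e_y=\tilde y-\hat x^Tc\to0$.
\end{IEEEproof}

\begin{exmp}
Take Design B with $p=1$, $e(0)=0$, $d=0$ and $\kappa(0)\ge\max\{1,2L^3k_p\}$. Here $H=1/k_p$ and $h=1$. Only the response to $\Xi\dot\Psi$ is present in \eqref{z}, so the terms in $\B_0$ drop out of \eqref{swap} and \eqref{good}. We obtain
\[
\abs{\phi(t)}\le\abs{\phi(0)},\qquad \int_0^T\rho\,e_y^2\le\frac{k_p\abs{\phi(0)}^2}{\gamma}.
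\]
These have the form of the bounds for an SPR error model, but they hold for every relative degree.
\end{exmp}

\begin{rem}
The augmented error law of \cite{source} for known $k_p$ admits no tracking bound that is independent of the regressor. It keeps $\norm{\dot\theta}_{\mathcal L_2}$ below a constant that does not depend on $\omega$. Take a scalar regressor $\omega\equiv R$ and $\phi(0)=1$. Then $\phi\ge1/2$ on an initial interval that does not depend on $R$. The impulse response of $1/P_m$ is positive for small times, so $\sup\abs{\tilde y}$ grows at least linearly in $R$.
\end{rem}

\subsection{Necessity of the bandwidth}
\begin{thm}\label{thm:band}
Let $p=1$, $k_p>0$ and $d=0$. Use \eqref{crm}, \eqref{sens}, \eqref{ric} and $\dot\theta=-g\rho\,e_y\zeta$, with constants $g>0$ and $\sigma\ge\sigma_0$. There is $c_*>0$, depending only on $P_m$, such that the following hold.
\begin{enumerate}
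\item[(a)] If $\sigma\ge2L^3k_pgR^2$, then $\theta$ is bounded for every regressor with $\abs{\omega}\le R$.
\item[(b)] If $\sigma<c_*k_pgR^2$, then $\theta$ is unbounded for some such regressor and some initial conditions.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Replacing $\phi$ by $k_p\phi$ and $g$ by $k_pg$, we may take $k_p=1$. Part (a) is then the last sentence of Theorem \ref{thm:stab} with $\kappa\equiv2L^3$.

For (b), $\Sigma$ converges to the stabilizing solution of the algebraic Riccati equation. By the return difference identity, the limiting $P_\ell$ is the monic Hurwitz polynomial with $P_\ell(s)P_\ell(-s)=P_m(s)P_m(-s)+\sigma^{2m}$. The proof of Theorem \ref{thm:no}(a) uses only the limit system. It applies with $g$ in place of $\gamma$ and $F=\sigma^m/P_\ell$. The quantity
\[
-\sigma F(0)F'(0)=\sigma^{2m+1}P_\ell'(0)/P_\ell(0)^3
\]
is positive and continuous in $\sigma\ge1$. It has a positive limit as $\sigma\to\infty$, because $\sigma^{-m}P_\ell(\sigma s)$ tends to the Butterworth polynomial. Take $c_*$ to be its infimum.
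\end{IEEEproof}

\section{CRM Adaptive Control for Arbitrary Relative Degree}
We now let the plant generate the regressor.

\begin{thm}\label{thm:loop}
Let Assumptions \ref{a1}--\ref{a4} hold and let $r$ be bounded. Consider the plant \eqref{plant}, the controller \eqref{control}, the CRM \eqref{crm}, the filter \eqref{sens} and the laws \eqref{ric}, \eqref{law}, with $\Sigma(0)=\gamma I$ and $\kappa(0)=1$. Use either
\begin{itemize}
\item Design A, where $\abs{f(t,y)}\le c_f(1+\abs{y})^\alpha$ for some $c_f$ and some $1\le\alpha<1+\frac1{2m}$, which includes linear plants; or
\item Design B, with no growth condition on $f$.
\end{itemize}
Then, whatever the remaining initial conditions, the following hold.
\begin{enumerate}
\item[(a)] For every $\gamma>0$ the solution exists on $[0,\infty)$ and all signals, including $\ell$, are bounded. Both $y-y_m^o$ and $e_y$ tend to zero.
\item[(b)] There is $C'$ independent of $\gamma\ge1$ such that $\abs{x_p}+\abs{u}+\abs{\Theta}\le C'$. In Design A,
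\[
\norm{\tilde x}_{\mathcal L_\infty}+\norm{\tilde y}_{\mathcal L_2}\le C'\gamma^{-1/(4m+2)}\qquad(\gamma\ge1).
\]
In Design B, with $C$ depending only on $P_m$ and $K_p$,
\begin{equation}\label{boundB}
\norm{\tilde x}_{\mathcal L_\infty}^2+\norm{\tilde y}_{\mathcal L_2}^2\le\frac C\gamma\left(1+\abs{\Phi(0)}^2+\abs{e(0)}^2\right)\qquad(\gamma>0).
\end{equation}
\item[(c)] In Design B, global existence, boundedness of $\Theta$, the bound \eqref{boundB} and $y-y_m^o\to0$ remain true when $r$ is only locally bounded.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The right hand sides are locally Lipschitz in the state. In Design A they are locally Lipschitz in the history of the state, for the supremum norm. So there is a unique maximal solution on some $[0,T)$, and $T<\infty$ only if the state is unbounded on that interval.

By Lemma \ref{lem:par}, Theorems \ref{thm:stab} and \ref{thm:perf} apply with $d=0$. Both designs have $g\le\gamma$, so
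\[
\B^2\le1+\abs{\Phi(0)}^2+\abs{e(0)}^2 ,
\]
and the right side does not depend on $\gamma$. By \eqref{main} and \eqref{law}, $\Theta$ and $\kappa$ are bounded on $[0,T)$ uniformly in $\gamma$.

\subsubsection*{Step 1}
We bound the regressor. In Design B, \eqref{perf} is \eqref{boundB} on $[0,T)$. Hence $x=x^*+\tilde x$ is bounded. Assumption \ref{a4} bounds $f$, and \eqref{hidden} bounds $x_p$ and $\omega$. These bounds are uniform in $\gamma\ge1$.

In Design A, put $\mathcal X(t)=\sup_{[0,t]}\abs{\tilde x}$. By \eqref{hidden} and the growth condition, $\sup_{[0,t]}\abs{\omega}\le C'(1+\mathcal X(t))^\alpha$. Since $g^{-1/2}=\sigma^m\gamma^{-1/2}$, \eqref{A} and \eqref{perf} give
\[
\mathcal X(t)+\norm{\tilde y}_{[0,t]}\le C'\gamma^{-1/2}+C'\gamma^{-1/(4m+2)}\big(1+\mathcal X(t)\big)^{2m\alpha/(2m+1)},
\]
with $C'$ independent of $t$ and $\gamma$. The last exponent is less than one. Therefore $\mathcal X$ is bounded for each $\gamma>0$, and uniformly so for $\gamma\ge1$. The same then holds for $x_p$ and $\omega$, and the displayed inequality gives the rate in (b). In both designs, the bound on $u=\Theta^T\omega$ follows.

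\subsubsection*{Step 2}
Since $\omega$ and $\kappa$ are bounded, $\rho$ is bounded and $\inf g>0$. The matrix $\Sigma$ is bounded, and $\abs{\xi}^2\le\norm{\Sigma(t)}\,\abs{\xi}_t^2/g(t)$. So \eqref{main} bounds $\Xi$, $e$ and $x_m=x-e$. Thus $T=\infty$, and the limits in (a) follow from Theorem \ref{thm:perf}.

For (c), $x^*$ is bounded on finite intervals, so the same argument excludes $T<\infty$. The other claims come from Theorems \ref{thm:stab} and \ref{thm:perf}, which do not require a bounded regressor.
\end{IEEEproof}

\begin{exmp}
Consider $y^{(3)}=k_pu+\vartheta e^{y}$, with $k_p>0$ and $\vartheta$ unknown and only $y$ measured. For $\vartheta>0$ the uncontrolled plant can escape in finite time. Assumptions \ref{a1}--\ref{a4} hold with $n=m=3$ and $f=e^y$. Design B therefore gives global asymptotic tracking and the bound \eqref{boundB}. The input is $u=\theta^T\omega$. It contains no nonlinear damping and no derivative of $\theta$.
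\end{exmp}

\section{Bounded Disturbances and Varying Parameters}
Theorems \ref{thm:stab} and \ref{thm:perf} already allow $d\in\mathcal L_2$. For persistent perturbations we use prior bounds and projection. Let $p=1$, and in \eqref{model} let $\theta^*$ be Lipschitz in time, with
\[
\abs{\theta^*}\le\theta_{\max},\qquad\abs{\dot\theta^*}\le\nu,\qquad\abs{d}\le d_{\max}.
\]
Let $\mathrm{Proj}$ be the projection operator of \cite{pomet}, set so that $\abs{\theta}\le2\theta_{\max}$ when $\abs{\theta(0)}\le\theta_{\max}$. It satisfies $\abs{\mathrm{Proj}(\theta,w)}\le\abs{w}$ and $\phi^T\mathrm{Proj}(\theta,w)\le\phi^Tw$.

\begin{thm}\label{thm:rob}
Let $p=1$ and $k_p>0$. Use Design B with $\Sigma(0)=\gamma I$, a constant $\kappa\ge\max\{1,2L^3k_p\}$, and the law $\dot\theta=\mathrm{Proj}(\theta,-\gamma\rho e_y\zeta)$ with $\abs{\theta(0)}\le\theta_{\max}$. Then, for every locally bounded regressor,
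\[
\sup_t\abs{\tilde x(t)}\le C\left(d_{\max}+\frac{\theta_{\max}+\nu+\abs{e(0)}}{\sqrt\gamma}\right).
\]
\end{thm}
\begin{IEEEproof}
Put $\B_1=\theta_{\max}+\nu+\abs{e(0)}+\sqrt\gamma\,d_{\max}$. Step 1 of Theorem \ref{thm:stab} is unchanged. Since $\abs{\phi}\le3\theta_{\max}$, \eqref{wk} gives $\norm{\sqrt\gamma\,v}_{I_k}\le C\B_1$. By \eqref{diss} and Lemma \ref{lem:forced}, $\abs{e}_t\le C\B_1$ for all $t$. Hence also $\abs{z}_t\le C\B_1$.

Let $I$ be an interval of length at most one. In \eqref{z} we now have $\dot\Psi=k_p(\dot\theta-\dot\theta^*)$. Consider the responses on $I$ to the value of $z$ at the left endpoint, to $d$, and to $k_p\Xi\dot\theta^*$. By \eqref{diss} and Minkowski's inequality, they contribute at most $C\B_1$ to $\norm{\bar z}_I$. For the remaining input $-k_p\Xi\dot\theta$, extended by zero outside $I$, use $\abs{\dot\theta}\le\abs{\bar\Xi}\abs{\bar e}$ and Lemma \ref{lem:forced} as in Step 2. Altogether,
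\[
\norm{\bar z}_I\le C\B_1+\tfrac12\norm{\bar e}_I .
\]
The function $V=k_p\abs{\phi}^2/2$ is at most $C\B_1^2$ and satisfies $\dot V\le-\bar e^2+\bar e\bar z+3k_p\theta_{\max}\nu$. Integrating over $I$ gives $\norm{\bar e}_I\le C\B_1$.

Thus \eqref{three} holds with $\mathcal D=\B_1/\sqrt\gamma$, except that its last bound holds on each interval of unit length. This suffices to bound $U$ in \eqref{inv} by $C\mathcal D^2$. The supremum estimate in the proof of Theorem \ref{thm:perf} then gives the result.
\end{IEEEproof}

\section{Conclusion}
For minimum phase plants of known relative degree, a scheduled Luenberger gain can take the place of both the SPR condition and the augmented error. It makes the original MIT rule globally stable for linear plants. With a weighted error, it gives certainty equivalence control transient bounds that do not depend on the regressor.

The price is a reference model bandwidth proportional to $g\abs{\omega}^2$, which Theorem \ref{thm:band} shows this scheme cannot avoid. The constants have not been optimized. We prove nothing about measurement noise or about unmodeled dynamics that raise the relative degree, and a large bandwidth should be expected to increase sensitivity to both. Nonlinearities that enter ahead of the control, and multivariable plants with nonuniform relative degree, are also not covered.

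\appendices
\section{Energy on One Window}

\begin{lem}\label{lem:poin}
There are $C_0>0$ and $C_1>1$, depending only on $m$, with the following property. Let $\sigma\ge\sigma_0$ be measurable and bounded on $[t',t]$, with $\int_{t'}^t\sigma=1$. For $w$ with $w^{(m-1)}$ absolutely continuous and $w^{(m)}\in\mathcal L_2$, put $\E(w)=\int_{t'}^t[(P_m(s)w)^2+\sigma^{2m}w^2]$. Then
\[
\sum_{k<m}w^{(k)}(t)^2\le C_0\E(w),\qquad \E(\chi w)\le C_1\E(w),
\]
for a smooth function $\chi$ that equals $0$ near $t'$ and $1$ near $t$.
\end{lem}
\begin{IEEEproof}
In this proof constants depend only on $m$.

\subsubsection*{Step 1}
The length $l=t-t'$ is at most $1/\sigma_0\le1$. Rescale the interval to $[0,1]$. This replaces $\sigma$ by $l\sigma$ and $a_i$ by $l^ia_i$. It multiplies $w^{(k)}$ by $l^k$ and $\E$ by $l^{2m-1}$. Since $l^{2m-1-2k}\le1$ for $k<m$, it suffices to prove both inequalities on $[0,1]$, under the conditions $\int_0^1\sigma=1$ and $\sum_i\abs{a_i}\le1/2$.

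\subsubsection*{Step 2}
For $0\le k<m$ let $\mu_k=\min_{[0,1]}\abs{w^{(k)}}$. We claim that
\begin{equation}\label{mins}
\mu_k\le C\,\E(w)^{1/2}.
\end{equation}
We may assume $\mu_k>0$. Suppose first that $k\ge1$ and that the closed set $\{\abs{w}\le\varepsilon\}$ has measure $a>0$. This set contains points $\tau_0<\dots<\tau_k$ with $\abs{\tau_i-\tau_j}\ge\abs{i-j}a/k$. The mean value theorem for divided differences gives
\[
\frac{\mu_k}{k!}\le\Big|\sum_{i=0}^k\frac{w(\tau_i)}{\prod_{j\ne i}(\tau_i-\tau_j)}\Big|
\le\varepsilon\Big(\frac ka\Big)^k\sum_{i=0}^k\frac1{i!\,(k-i)!}=\frac{\varepsilon}{k!}\Big(\frac{2k}a\Big)^k .
\]
So $a\le2k(\varepsilon/\mu_k)^{1/k}$. The increasing rearrangement of $\abs{w}$ is therefore at least $\mu_k(\tau/2k)^k$ at each $\tau\in(0,1)$. Because $2k/(2m-1)<1$,
\[
\int_0^1\abs{w}^{-2/(2m-1)}\le C\mu_k^{-2/(2m-1)}.
\]
This is also true, trivially, for $k=0$. H\"older's inequality now gives
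\[
1=\int_0^1\sigma\le\Big(\int_0^1\sigma^{2m}w^2\Big)^{\frac1{2m}}\Big(\int_0^1\abs{w}^{-\frac2{2m-1}}\Big)^{\frac{2m-1}{2m}}
\le C\Big(\frac{\E(w)}{\mu_k^2}\Big)^{\frac1{2m}},
\]
which proves \eqref{mins}.

\subsubsection*{Step 3}
Let $N=\max_{k<m}\sup\abs{w^{(k)}}$. For each $k<m$ we have $\sup\abs{w^{(k)}}\le\mu_k+\int_0^1\abs{w^{(k+1)}}$. Also $\norm{w^{(m)}}_{[0,1]}\le\E(w)^{1/2}+N/2$, because $\sum_i\abs{a_i}\le1/2$. Hence
\[
N\le\sum_{k<m}\mu_k+\E(w)^{1/2}+\frac N2 ,
\]
and \eqref{mins} gives $N\le C\,\E(w)^{1/2}$. This proves the first inequality.

Finally, fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. By Leibniz's rule, $P_m(s)[\chi w]-\chi P_m(s)[w]$ involves only derivatives of $w$ of order below $m$, so it is bounded by $CN$. Therefore $\E(\chi w)\le2\E(w)+CN^2\le C_1\E(w)$.
\end{IEEEproof}

\end{document}
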